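# Looking Forward Is Enough: Online Optimization with Predictions and No Commitment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization with norm switching costs and a window of $w$ noisy predictions. Receding Horizon Control (RHC) need not improve as $w$ grows. The established remedy, developed in Committed Horizon Control (CHC), is to keep executing old plans and to average them. We ask whether this commitment is necessary.

Within CHC it is, even in one dimension. Outside CHC it is not: RHC becomes minimax optimal, up to absolute constants, once the rounds in its window are weighted by a cubic taper. With exact predictions this policy loses $O(1/w)$ per round against the offline optimum. For strongly convex costs it loses $O(1/w^2)$, improving the previous $O(1/w)$. We determine the worst case of every log-concave taper up to a constant factor, and find that linear and geometric tapers lose a factor $\log w$. Finally, we determine the minimax rate for every correlation structure of Gaussian prediction noise and show that tapered RHC attains it.

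## 1. INTRODUCTION

In online convex optimization (OCO) with switching costs, an algorithm picks an action $x_t$ in each round. It pays a convex stage cost and a charge $\beta\|x_t-x_{t-1}\|$ for moving. The model describes capacity provisioning and load balancing, among other systems. Whether a move is worth its price depends on later rounds, so such systems rely on forecasts.

**The case for commitment.** Receding Horizon Control (RHC) optimizes over the next $w$ rounds, takes one step, and discards the rest of its plan. Its worst-case performance does not approach the offline optimum as $w$ grows [9]. Averaging Fixed Horizon Control (AFHC) repairs this by executing $w$ staggered plans in full and averaging them [9, 2].

Chen, Comden, Liu, Gandhi and Wierman [3] identified *commitment* as the difference between the two. Their Committed Horizon Control (CHC) executes $v$ steps of each plan, and switching contributes $O(1/v)$ per round to its loss. On this account, an algorithm controls switching costs by keeping an "eye on the past".

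This suggests a question. *Must a good algorithm look back at all?* Or can one rule, applied in every round to the current action and the current forecasts, do as well?

**Contributions of this paper.** We show that such a rule exists. It is RHC with the $k$-th round of the window weighted by roughly $(1-k/u)^3$, for a length $u\le w$. It solves one problem per round and keeps no old plans, old forecasts or replanning schedule. Our results are as follows.

- Every CHC policy obeys a lower bound on scalar tracking. For convex costs, no amount of lookahead makes up for a low commitment level (Theorem 1).
- The worst case of RHC with a log-concave taper is determined, within a factor 5, by a discrete Fisher information of the taper (Theorems 2 and 3).
- For strongly convex costs the cubic taper loses $O(1/w^2)$ per round, a factor of order $w$ less than either RHC or AFHC (Theorem 5).
- For every noise correlation structure, no online algorithm improves on the guarantee of the cubic taper by more than an absolute constant (Theorem 6).

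## 2. PROBLEM FORMULATION

We describe the costs, the predictions and the performance measure in turn.

### 2.1 OCO with switching costs

Actions lie in a compact convex set $F\subset\mathbb R^n$ of diameter at most $D$ in a norm $\|\cdot\|$, and $x_0=0\in F$. A trajectory costs
$$\sum_{t=1}^T h_t(x_t,y_t)+\beta\|x_t-x_{t-1}\|.$$
The continuous functions $h_t$ are known, and the parameters $y_t\in\mathbb R^p$ must be predicted. For some $G>0$ and $\alpha\in(0,1]$,
$$|h_t(x,y)-h_t(x,y')|\le G\|y-y'\|_2^\alpha. \tag{1}$$
Each $\varphi=h_t(\cdot,y)$ is $m$-strongly convex: for $\theta\in[0,1]$,
$$\varphi((1-\theta)x+\theta x')\le(1-\theta)\varphi(x)+\theta\varphi(x')-\tfrac m2\theta(1-\theta)\|x-x'\|^2.$$
The case $m=0$ is ordinary convexity. Unlike [3], we allow a known dependence on $t$ and do not require convexity in $y$. The proofs of the upper bounds in [3] use neither restriction.

### 2.2 Modeling prediction noise

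We use the model of [2]. The prediction of $y_t$ at time $\tau\le t$ is
$$y_{t|\tau}=\hat y_t+\sum_{s=1}^{\tau}f(t-s)e(s),\qquad y_t=y_{t|t}.$$
The sequence $\hat y$ is arbitrary and $f$ is a matrix-valued impulse response. The $e(s)$ are i.i.d. with mean zero and covariance $R_e$. (The average-case bounds of [3] need them only to be uncorrelated.) The root mean square error of a $k$-step prediction is $\sigma_k$, where
$$\sigma_k^2=\sum_{s=0}^{k-1}\operatorname{tr}\big(f(s)R_ef(s)^T\big).$$
Thus $\sigma_k$ is nondecreasing, and it equals $\|f_{k-1}\|$ in the notation of [3]. Predictions are *exact* when $R_e=0$, and (1) then plays no role.

### 2.3 The competitive difference

At time $\tau$ an online algorithm observes $y_\tau$ and $y_{\tau+1|\tau},\dots,y_{\tau+w|\tau}$, and then chooses $x_{\tau+1}$. It may randomize and may remember everything it has seen. Windows are truncated at round $T$.

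The offline optimum $OPT$ knows every $y_t$. We write
$$R(ALG)=\mathrm{cost}(ALG)-\mathrm{cost}(OPT).$$
The *competitive difference* is $\sup_{\hat y}\mathbb E R(ALG)$.

## 3. ALGORITHM DESIGN

For norm switching costs, the standard guarantees that improve with $w$ come from algorithms that commit. These include AFHC [9, 2], CHC [3] and Synchronized Fixed Horizon Control [10]. Their rate is $O(1/w)$, which is also the best rate we know of under strong convexity [3, 4]. Exponential rates are available when the switching cost is smooth [7, 8, 15], which excludes norms.

In control theory the commitment level is called the control horizon, and its effect on stabilizing controllers is analyzed in [5]. Müller and Grüne [12] showed that executing several steps of each plan can restore near-optimality when the optimal operation is periodic.

The idea of tapering instead is due to Schwenkel, Hadorn, Müller and Allgöwer [14], who use linear weights; other weights are treated in [13]. These are the closest precedents for our algorithm. They concern time-invariant systems with an optimal periodic orbit, under dissipativity and controllability assumptions. Our costs vary arbitrarily and are predicted with noise, and in this setting linear weights turn out to be suboptimal.

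### 3.1 Algorithms that commit

$CHC(v,w)$ averages the actions of $v$ copies of a planner. Copy $i$ replans at the times $\tau\equiv i \pmod v$. Starting from its own current action, it minimizes the predicted cost of the next $w$ rounds and executes the first $v$ actions. RHC is the case $v=1$, and AFHC is the case $v=w$.

Theorem 1 of [3] states that
$$\frac1T\,\mathbb E R(CHC)\le\frac{2\beta D}{v}+\frac{2G}{v}\sum_{k=1}^{v}\sigma_k^\alpha. \tag{2}$$
Under strong convexity, the proof of Theorem 6 of [3] replaces $\beta D$ by $\beta^2/m$. Our first result shows that the need for commitment in (2) is real.

**Theorem 1.** *Let $F=[0,D]$ and $h_t(x,y)=\frac m2(x-y)^2$ with $m>0$, and let predictions be exact. For all $1\le v\le w$ there is a periodic sequence $y$ with*
$$\liminf_{T\to\infty}\frac{R(CHC(v,w))}{T}\ge\frac{\beta}{256\,v}\min\Big\{D,\frac{\beta}{m(w-v+1)}\Big\}.$$

Taking $m$ small shows that the term $\beta D/v$ in (2) is tight for every $w$. For fixed $m$ and $D\ge\beta/m$, both RHC and AFHC lose $\Omega(\beta^2/(mw))$ per round. This is consistent with the one-dimensional guarantee for RHC in [9], where only increases in $x$ are charged.

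### 3.2 A class of algorithms without commitment

**Definition 1.** A *taper* of length $u\le w$ is a sequence $1=\lambda_1\ge\dots\ge\lambda_u>0$, with $\lambda_k=0$ for $k>u$. It is *log-concave* if $\lambda_{k-1}/\lambda_k$ is nondecreasing for $2\le k\le u$.

**Algorithm 1 (Tapered RHC).** *At time $\tau$, $TRHC(\lambda)$ sets $z_0=x_\tau$, solves*
$$\min_{z_1,\dots,z_u\in F}\ \sum_{k=1}^{u}\lambda_k\Big(H_{\tau+k|\tau}(z_k)+\beta\|z_k-z_{k-1}\|\Big), \tag{3}$$
*and plays $x_{\tau+1}=z_1$. Ties are broken by any measurable rule.*

With exact predictions the *planning cost* $H_{t|\tau}$ is $h_t(\cdot,y_t)$. With noise we allow two choices, each with a constant $\kappa$ that enters our bounds.

**Expected cost** ($\kappa=\sqrt2$). If the law of the noise is known, let $\xi$ be distributed as the $(t-\tau)$-step prediction error and use
$$H_{t|\tau}(x)=\mathbb E_\xi\, h_t(x,y_{t|\tau}+\xi). \tag{4}$$
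Then (3) is a convex program. For costs that are linear in $y$, and for least-squares tracking, (4) gives the same plan as substituting the forecast for $y_t$.

**Moment envelope** ($\kappa=7$). If only the $\sigma_k$ are known, use
$$H_{t|\tau}(x)=\min_{y}\Big\{h_t(x,y)+2G\big(\|y-y_{t|\tau}\|_2^2+\sigma_{t-\tau}^2\big)^{\alpha/2}\Big\}. \tag{5}$$
This needs only the information used to tune $v$ in (2). Problem (3) is then convex if $\alpha=1$ and $h_t$ is jointly convex, but it may be nonconvex otherwise.

## 4. AVERAGE-CASE ANALYSIS

We first determine how performance depends on the taper, and then turn to strongly convex costs. The proofs are in the appendix. The relevant quantity is
$$I(\lambda)=\lambda_u+\sum_{k=2}^{u}\frac{(\lambda_{k-1}-\lambda_k)(\lambda_k-\lambda_{k+1})}{\lambda_k},$$
a discrete analogue of the Fisher information $\int(\lambda')^2/\lambda$.

**Theorem 2.** *For every log-concave taper of length $u$,*
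$$\frac1T\,\mathbb E R(TRHC(\lambda))\le\beta D\,I(\lambda)+\kappa G\sigma_u^\alpha.$$

When the window advances, every remaining round gains weight, and the proof must charge this added weight to $OPT$. A plan could have joined $OPT$ at any step, so none of its weighted tails costs much more than the same tail of $OPT$. Log-concavity makes the added weight a nonnegative combination of those tails.

The same quantity gives a lower bound.

**Theorem 3.** *For every taper of length $u$ there are a norm on $\mathbb R^{3u+5}$, an action set of diameter $D$, and exactly predicted linear costs such that, for all $T\ge u$,*
$$R(TRHC(\lambda))\ge\tfrac15(T-u+1)\,\beta D\,I(\lambda)-\tfrac12\beta D.$$

In this instance the algorithm always plans to pay a fee once more and then stop, and so it pays forever. This is the procrastination mechanism studied in behavioral economics [1, 6].

**The shape of the taper.** Define the *cubic taper* by
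$$\lambda_k=\frac{\Lambda(u+1-k)}{\Lambda(u)},\qquad \Lambda(j)=j(j+1)(j+2).$$

**Corollary 4.** *With exact predictions, the worst-case long-run loss per round of a log-concave taper lies between $\beta DI(\lambda)/5$ and $\beta DI(\lambda)$. In particular, this applies to the following tapers, where $u\ge2$.*

| Taper | $\lambda_k$ | $I(\lambda)$ |
|---|---|---|
| flat (RHC) | $1$ | $1$ |
| geometric, $0<\theta\le1$ | $\theta^{k-1}$ | $1-\theta+\theta^{u-1}\ge\frac{\ln u}{4u}$ |
| linear | $(u+1-k)/u$ | $\frac1u\big(1+\sum_{j=1}^{u-1}\frac1j\big)$ |
| cubic | $\Lambda(u+1-k)/\Lambda(u)$ | at most $\frac{9}{2(u+2)}$ |

Thus neither linear weights nor any discount factor attains the rate $1/w$, while the cubic taper does.

The cubic taper also recovers (2), up to a constant, at every commitment level. Take $u=\lceil v/2\rceil$ and use $\sigma_u^\alpha\le\frac2v\sum_{k\le v}\sigma_k^\alpha$.

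**Strong convexity.** Without knowing $m$, the same policy exploits curvature.

**Theorem 5.** *If $m>0$, the cubic taper of length $u$ satisfies*
$$\frac1T\,\mathbb E R(TRHC)\le\frac{21\beta^2}{m(u+2)^2}+2\kappa G\sigma_u^\alpha.$$

The bound holds for every norm. It does not depend on the dimension or the diameter, and it needs no smoothness in $x$.

## 5. MINIMAX BOUNDS

It remains to ask whether some other use of the past could do better. Let
$$B(u)=\min\Big\{\frac{\beta D}{u},\frac{\beta^2}{mu^2}\Big\},\qquad \Phi=\min_{1\le u\le w}\big\{B(u)+G\sigma_u^\alpha\big\},$$
where $B(u)=\beta D/u$ if $m=0$.

**Theorem 6.** *Fix $\beta,D,G>0$, $m\ge0$, $\alpha$, $w$, $f$ and $R_e$, and let the noise be Gaussian. There are a Euclidean action set and costs $h_t$ as in Section 2.1 such that, for $T\ge500w$, every online algorithm has competitive difference at least $T\Phi/40000$.*

Combining Theorems 2, 5 and 6 answers our question.

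**Corollary 7.** *For Gaussian noise and $T\ge500w$, the minimax competitive difference over the problems of Section 2.1 is $\Theta(T\Phi)$, with absolute constants. TRHC with the cubic taper, at the length that attains $\Phi$, achieves at most $21T\Phi$.*

We illustrate with the two extreme noise structures considered in [3].

**i.i.d. prediction errors.** Here $\sigma_u=\sigma$ for all $u\ge1$. The taper should span the whole window, and $\Phi=B(w)+G\sigma^\alpha$.

**Long range correlation.** Let $\sigma_u=\sigma\sqrt u$ and $\alpha=1$, and suppose that the lengths below lie in $[1,w]$.

- For convex costs the best length is of order $(\beta D/(G\sigma))^{2/3}$, and $\Phi\asymp(\beta D)^{1/3}(G\sigma)^{2/3}$.
- For $m>0$ and $D\ge\beta/m$ it is of order $(\beta^2/(mG\sigma))^{2/5}$, and $\Phi\asymp(\beta^2/m)^{1/5}(G\sigma)^{4/5}$.

In the second case, optimizing the bound of [3] over $v$ gives only $(\beta^2/m)^{1/3}(G\sigma)^{2/3}$.

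## 6. CONCLUDING REMARKS

Commitment protects an algorithm against the abrupt end of its planning window. A suitable taper gives the same protection without any record of the past, and it is minimax optimal up to constants.

The results have several limits. We have not optimized the constants or run experiments. The instances in Theorems 3 and 6 have dimension growing with the window, and the costs in Theorem 6 are not convex in $y$, so special classes may admit better rates. Our noise bounds also use the fact that forecast revisions have conditional mean zero. Whether the past helps when revisions are merely uncorrelated remains open.

## APPENDIX

## A. PROOF OF ANALYTIC RESULTS

For a taper $\lambda$, write $\mu_k=\lambda_{k-1}-\lambda_k$ for $2\le k\le u+1$. Let $x^*$ be the trajectory of $OPT$, and let $\mathcal F_\tau$ be generated by $e(1),\dots,e(\tau)$.

### A.1 Proof of Theorem 1

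Put $g_t=my_t$. Dropping a term that does not depend on $x$, the stage cost is $\frac m2x^2-g_tx$. The zero trajectory costs nothing, so $R\ge\mathrm{cost}(CHC)$. Plans are unique by strict convexity. Let $\ell=w-v+1$ and $r=\min\{D,\beta/(m\ell)\}$.

**Case $v\le w/2$.** For $0\le t<2w$ let
$$A_t=\frac{3\beta}4-\frac{\beta t}{8w}\in\Big(\frac\beta2,\frac{3\beta}4\Big].$$
For $0\le\tau<w$ let $s_\tau=-1$ if $\lfloor\tau/v\rfloor$ is even and $s_\tau=1$ otherwise, and set
$$Y_\tau=-s_\tau A_\tau,\qquad Y_{\tau+w}=s_\tau A_{\tau+w}.$$
Extend $Y$ with period $2w$ and take $g_t=Y_t-Y_{t-1}$. Summation by parts gives
$$-\sum_tg_tx_t=\sum_tY_{t-1}(x_t-x_{t-1})-Y_Tx_T.$$
Hence every trajectory costs at least
$$\frac\beta4\sum_t|x_t-x_{t-1}|-\beta D. \tag{6}$$

Consider the plan $z_{\tau+1},\dots,z_{\tau+w}$ made from $z_\tau$ at a time $0\le\tau<w$. By the first-order conditions, it is optimal if there are numbers $P_\tau,\dots,P_{\tau+w}$ with $P_{\tau+w}=Y_{\tau+w}$ such that, for $\tau\le t<\tau+w$:

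- $P_t-Y_t$ is a subgradient of $\beta|\cdot|$ at $z_{t+1}-z_t$;
- $z_{t+1}$ is the projection of $(P_{t+1}-P_t)/m$ onto $[0,D]$.

Suppose $s_\tau=-1$. Take $P_t=A_t-\beta$ for $t<\tau+w$. Then $|P_t-Y_t|\le\beta$ and $P_\tau-Y_\tau=-\beta$. The sequence $P$ is decreasing, including its last step to $-A_{\tau+w}$. So the plan is identically zero, whatever $z_\tau$ is.

Suppose $s_\tau=1$. Then $\tau\ge v$ and $s_{\tau-v}=-1$, so this copy starts from $z_\tau=0$. Let $t^*$ be the last time before $\tau+w$ with $Y_{t^*}<0$. Since $Y_{\tau+w-v}<0$, we have $t^*\ge\tau+v$. Take $P_t=\beta-A_t$ on $[\tau,t^*]$, and interpolate linearly from there to $P_{\tau+w}=A_{\tau+w}$.

Up to $t^*$ we have $|P_t-Y_t|\le\beta$, with $P_t-Y_t=\beta$ at $\tau$ and at $t^*$. After $t^*$, both $P_t$ and $Y_t$ lie in $[0,\beta]$. The first slope of $P$ is $\beta/(8w)$, and the second is larger because $A_{\tau+w}>\beta-A_{\tau+w}$. So the projected slopes move only upward, and only in rounds $\tau+1$ and $t^*+1$, and the conditions hold. All $v$ committed actions therefore equal
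$$\varepsilon=\min\{D,\beta/(8mw)\}\ge r/16.$$

It follows that, for $v\le t\le w$, CHC plays
$$x_t=\frac\varepsilon v\,\#\{\tau\in[t-v,t-1]:s_\tau=1\}.$$
Since $s_{t-1}\ne s_{t-1-v}$, it moves by $\varepsilon/v$ in each of the $w-v\ge w/2$ rounds $v<t\le w$. The same happens in every complete period. By (6), the long-run loss per round is at least $\beta\varepsilon/(16v)\ge\beta r/(256v)$.

**Case $v>w/2$.** Now $\ell\le v$. Use period $2\ell$, with $g_t=3\beta/2$ in the first round $t_0$ of each period, $g_t=-2\beta$ in the last round, and $g_t=0$ otherwise.

The movement during a period is at least $2x_{t_0}-x_{t_0-1}-x_{t_0+2\ell-1}$. Each last-round action is subtracted at most twice, and its stage cost of at least $2\beta x$ pays for this. So, up to an additive constant, every trajectory costs at least $\frac\beta2\sum_{t_0}x_{t_0}$.

The $\ell$ plans made at times $t_0-v,\dots,t_0-v+\ell-1$ all commit to round $t_0$, and their windows end before the last round of the period. Let $\varepsilon=\min\{D,\beta/(4m\ell)\}\ge r/4$. We claim that each of these plans has $z_{t_0}\ge\varepsilon$.

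Otherwise put $\delta=\varepsilon-z_{t_0}>0$, and apply the 1-Lipschitz map $z\mapsto\max\{z,\min\{z+\delta,\varepsilon\}\}$ to all actions from $t_0$ on. Switching costs rise by at most $\beta\delta$. Quadratic costs rise by at most $(2\ell-1)m\varepsilon\delta<\beta\delta/2$. The linear cost falls by $3\beta\delta/2$, which contradicts optimality.

Hence $x_{t_0}\ge\ell\varepsilon/v$, and the long-run loss per round is at least $\beta\varepsilon/(4v)\ge\beta r/(16v)$. ∎

### A.2 Proof of Theorem 2

We use the following standard fact. Let $J(z)=\sum_j\lambda_j\varphi_j(z_j)+\Psi(z)$, where each $\varphi_j$ is $m$-strongly convex and $\Psi$ is convex. If $z$ minimizes $J$ over $F^\ell$, then
$$J(z')\ge J(z)+\frac m2\sum_j\lambda_j\|z_j'-z_j\|^2\qquad\text{for all }z'\in F^\ell. \tag{7}$$
To see this, compare $z$ with $(1-\theta)z+\theta z'$, divide by $\theta$, and let $\theta\to0$.

The first lemma collects what we need from the planning costs.

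**Lemma 8.** *Both (4) and (5) satisfy $H_{t|t}=h_t(\cdot,y_t)$, and have the following properties for $\tau<t$.*

*(i) If $x$ is $\mathcal F_\tau$-measurable, then $\mathbb E[H_{t|\tau+1}(x)\mid\mathcal F_\tau]\le H_{t|\tau}(x)$.*

*(ii) There is a random variable $\epsilon_{t|\tau}$ with $\mathbb E\epsilon_{t|\tau}\le\kappa G\sigma_{t-\tau}^\alpha$ such that, for each $z\in F$, some $m$-strongly convex $\tilde H$ satisfies*
$$H_{t|\tau}\le\tilde H\le h_t(\cdot,y_t)+\epsilon_{t|\tau},\qquad\tilde H(z)=H_{t|\tau}(z).$$

*Proof.* The identity for $H_{t|t}$ follows from $\sigma_0=0$ and (1). Let $k=t-\tau$.

For (4), part (i) is the tower property. For (ii), take $\tilde H=H_{t|\tau}$ and $\epsilon_{t|\tau}=G\,\mathbb E_\xi\|y_{t|\tau}+\xi-y_t\|_2^\alpha$. Jensen's inequality gives $\mathbb E\epsilon_{t|\tau}\le G(2\sigma_k^2)^{\alpha/2}\le\sqrt2\,G\sigma_k^\alpha$.

For (5), the minimum is attained because (1) makes the objective coercive. For (i), let $y$ be an $\mathcal F_\tau$-measurable minimizer at $x$. Since $y_{t|\tau+1}-y_{t|\tau}=f(k-1)e(\tau+1)$,
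$$\mathbb E\big[\|y-y_{t|\tau+1}\|_2^2+\sigma_{k-1}^2\mid\mathcal F_\tau\big]=\|y-y_{t|\tau}\|_2^2+\sigma_k^2.$$
Use the same $y$ at time $\tau+1$ and apply Jensen's inequality.

For (ii), let $y$ be a minimizer at $z$ and let $Q$ be its penalty term, so that $G\|y-y_{t|\tau}\|_2^\alpha\le Q/2$. Comparison with the candidate $y_{t|\tau}$ gives $Q\le2G\sigma_k^\alpha+Q/2$, so $Q\le4G\sigma_k^\alpha$. The function $\tilde H=h_t(\cdot,y)+Q$ majorizes $H_{t|\tau}$ and agrees with it at $z$. Moreover,
$$\tilde H\le h_t(\cdot,y_{t|\tau})+\tfrac32Q\le h_t(\cdot,y_t)+G\|y_t-y_{t|\tau}\|_2^\alpha+6G\sigma_k^\alpha.$$
The last two terms have total mean at most $7G\sigma_k^\alpha$. ∎

Now let $\lambda$ be log-concave. Put $\eta_1=0$ and $\eta_k=\mu_k/\lambda_k$ for $2\le k\le u$, so that $\eta$ is nondecreasing. Define
$$a_k=(\eta_{k+1}-\eta_k)\lambda_{k+1}\quad(1\le k<u),\qquad a_u=\lambda_u.$$
These numbers are nonnegative, and summation by parts gives $\sum_ka_k=I(\lambda)$. Theorem 2 follows from the next lemma on bounding every distance by $D$.

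**Lemma 9.** *The trajectory $x$ of $TRHC(\lambda)$ satisfies*
$$\mathbb ER\le\kappa GT\sigma_u^\alpha+\beta a_1\,\mathbb E\sum_{t=1}^T\|x_t-x_t^*\|+T\sum_{k=2}^u\max_{0\le s\le D}\Big(\beta a_ks-\frac m2\mu_ks^2\Big).$$

*Proof.* Let $c_t^*$ be the cost of $OPT$ in round $t$, and let $\bar c_t=\mathbb Ec_t^*+\kappa G\sigma_u^\alpha$. Fix $0\le\tau<T$ and let $\ell=\min\{u,T-\tau\}$. For the plan $z_0,\dots,z_\ell$ made at time $\tau$, write
$$c_k=H_{\tau+k|\tau}(z_k)+\beta\|z_k-z_{k-1}\|,\qquad d_k=\|z_k-x^*_{\tau+k}\|,\qquad U_\tau=\sum_{k=1}^\ell\lambda_kc_k.$$
Set $U_T=0$.

*Step 1: the tails of a plan.* Replace each $H_{\tau+k|\tau}$ in (3) by its majorant at $z_k$ from Lemma 8(ii). The plan remains a minimizer. Apply (7) to the competitor that follows $z$ through step $k-1$ and follows $x^*$ afterwards. By the triangle inequality, for every realization of the noise,
$$\sum_{j=k}^\ell\lambda_j\Big(c_j-c^*_{\tau+j}-\epsilon_{\tau+j|\tau}+\frac m2d_j^2\Big)\le\beta\lambda_kd_{k-1}.$$
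Multiply by $\eta_k-\eta_{k-1}\ge0$ and sum over $2\le k\le\ell$. Since $\eta_j\lambda_j=\mu_j$,
$$\sum_{j=2}^\ell\mu_j\Big(c_j-c^*_{\tau+j}-\epsilon_{\tau+j|\tau}+\frac m2d_j^2\Big)\le\beta\sum_{k=1}^{\ell-1}a_kd_k. \tag{8}$$

*Step 2: advancing the window.* As is usual in model predictive control [11], we test the next problem with the shifted plan $z_2,\dots,z_\ell$. If $\tau+u<T$, we append $x^*_{\tau+u+1}$ to it.

Let $c_k'$ be $c_k$ with $H_{\tau+k|\tau+1}$ in place of $H_{\tau+k|\tau}$. Then $c_1'$ is the cost actually paid in round $\tau+1$, and $\mathbb Ec_k'\le\mathbb Ec_k$ by Lemma 8(i). For every realization,
$$U_{\tau+1}\le\sum_{k=2}^\ell\lambda_{k-1}c_k'+\mathbf 1_{\{\tau+u<T\}}\,\lambda_u\big(c^*_{\tau+u+1}+\epsilon_{\tau+u+1|\tau+1}+\beta d_u\big).$$
Take expectations, and use (8) together with $\lambda_u=\mu_{u+1}=a_u$:
$$\mathbb E[c_1'+U_{\tau+1}-U_\tau]\le\sum_{k=2}^{\min\{u+1,\,T-\tau\}}\mu_k\bar c_{\tau+k}+\mathbb E\Big[\beta a_1d_1+\sum_{k=2}^\ell\Big(\beta a_kd_k-\frac m2\mu_kd_k^2\Big)\Big]. \tag{9}$$
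When $\tau+u\ge T$, we have added the nonnegative term $\beta a_\ell d_\ell$ on the right.

*Step 3: summing.* Sum (9) over $\tau$. Testing the first problem with $x^*$ gives $\mathbb EU_0\le\sum_t\lambda_t\bar c_t$. The total coefficient of $\bar c_t$ is then
$$\lambda_t+\sum_{k=2}^{\min\{t,\,u+1\}}\mu_k=1.$$
Finally, $d_1=\|x_{\tau+1}-x_{\tau+1}^*\|$, and each term with $k\ge2$ is at most the corresponding maximum in the lemma, which is nonnegative. ∎

### A.3 Proof of Theorem 3

Let $\gamma_k=\mu_{k+1}/\lambda_k\in[0,1]$ for $k\le u$, and let $\gamma_{u+1}=1$. Then $I=I(\lambda)=\sum_{k=2}^{u+1}\mu_k\gamma_k\in(0,1]$. For $1\le k\le u$,
$$\sum_{j=k}^u\lambda_j\gamma_{j+1}=\lambda_{k+1}+\sum_{j=k+1}^{u+1}\mu_j\gamma_j\le2\lambda_k. \tag{10}$$

*The instance.* Put $K=\beta D/2$ and $\rho=\beta DI/5<KI/2$. On the labels $\{0,1,\dots,u,*\}$ define surcharges
$$\pi(0,0)=\rho,\qquad\pi(*,*)=0,\qquad\pi(k-1,k)=\tfrac K2\gamma_{k+1}\quad(1\le k\le u).$$
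All other ordered pairs have surcharge $K$.

Take three copies of the labels, called layers and indexed by $i\in\mathbb Z_3$. The distance between $(b,i)$ and $(b',i+1)$ is $D/2+\pi(b,b')/\beta$. Distinct points in one layer are at distance $D$. All nonzero distances lie in $[D/2,D]$, so this is a metric.

Let $F$ be the set of probability distributions on these $3u+6$ points, with the transportation norm on differences. Translate $F$ so that the point mass at $(0,0)$ is the origin. In round $t$, charge $M>u\beta D/\lambda_u$ per unit of mass outside layer $t \bmod 3$.

*Reduction to paths.* Gluing optimal couplings represents any plan as a random path whose expected weighted cost equals the objective (3). Conversely, the marginals of a random path form a plan of no greater cost. So every optimal plan is a mixture of optimal paths.

By the choice of $M$, optimal paths stay in the correct layers. They pay $K$ per step plus surcharges, and it suffices to compare weighted surcharges.

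*The algorithm never leaves label 0.* Consider a full-length plan starting from label $0$. By (10), the path $(1,2,\dots,u)$ has weighted surcharge $\frac K2(\lambda_2+I)$. Any other path that does not begin with label $0$ first departs from this one at some step $k$, where it pays $\lambda_kK$. By (10), it is no cheaper.

The path $(0,1,\dots,u-1)$ has weighted surcharge
$$\rho+\frac K2\sum_{k=2}^u\lambda_k\gamma_k=\rho+\frac K2\lambda_2,$$
which is strictly smaller. So every optimal path begins with label $0$.

The algorithm therefore pays at least $TK+(T-u+1)\rho$. Moving to $*$ in the first round and keeping that label costs $TK+K$. ∎

### A.4 Proof of Corollary 4

The first statement combines Theorems 2 and 3. Log-concavity of the four tapers, and the first three formulas, follow by substitution.

For the geometric taper, either $1-\theta\ge\frac{\ln u}{4u}$, or else $\theta^{u-1}\ge e^{-2(1-\theta)u}\ge u^{-1/2}\ge\frac{\ln u}{4u}$.

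For the cubic taper, let $2\le k\le u$ and $j=u+1-k$. Then
$$\eta_k=\frac3j,\qquad\mu_k=\frac{3(j+1)(j+2)}{\Lambda(u)},\qquad a_k=\frac{3(j+1)}{\Lambda(u)},\qquad a_1=\frac3{u+2}. \tag{11}$$
The formula for $a_1$ also holds when $u=1$. Hence $I=\sum_ka_k\le\frac3{u+2}+\frac3{2(u+2)}$ for every $u\ge1$. ∎

### A.5 Proof of Theorem 5

By (11), the last sum in Lemma 9 is at most
$$\sum_{k=2}^u\frac{\beta^2a_k^2}{2m\mu_k}\le\frac{3\beta^2(u-1)}{2m\Lambda(u)}\le\frac{3\beta^2}{2m(u+2)^2}.$$
For the middle term, use
$$\beta a_1s\le\frac m4s^2+\frac{9\beta^2}{m(u+2)^2}.$$
Applying (7) to the offline problem gives $\frac m4\sum_t\|x_t-x_t^*\|^2\le R/2$. Therefore
$$\mathbb ER\le\frac12\mathbb ER+\frac{21\beta^2T}{2m(u+2)^2}+\kappa GT\sigma_u^\alpha.$$
Since $\mathbb ER$ is finite by Theorem 2, rearranging completes the proof. ∎

### A.6 Proof of Theorem 6

Let $k\in\{0,\dots,w\}$ be the smallest index such that $k=w$ or $G\sigma_{k+1}^\alpha\ge B(k+1)$. By the definition of $\Phi$,
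$$G\sigma_{k+1}^\alpha\ge\Phi/2\ \text{ if }k<w,\qquad B(k)\ge\Phi/2\ \text{ if }k\ge1.$$
Put $c=\Phi/4000$. Let $\mathcal G_\tau$ be the algorithm's information at time $\tau$, including its internal randomness.

*An unpredictable direction.* We construct $\hat y$ and a map $\Gamma$ from $\mathbb R^p$ to a Euclidean unit sphere such that
$$c\|\Gamma(y)-\Gamma(y')\|_2\le G\|y-y'\|_2^\alpha,\qquad\big\|\mathbb E[\Gamma(y_t)\mid\mathcal G_{t-k-1}]\big\|_2\le e^{-1/2}\quad(t>k). \tag{12}$$
We identify $\mathbb C$ with $\mathbb R^2$.

If $k<w$, take $\hat y=0$ and $s=\sigma_{k+1}$. Let $s_j^2$ be the positive eigenvalues of the covariance of the $(k+1)$-step error, with orthonormal eigenvectors $\nu_j$. Then $\sum_js_j^2=s^2$. Set
$$\Gamma(y)=\Big(\frac{s_j}{s}\exp\big(\mathrm i\langle\nu_j,y\rangle/s_j\big)\Big)_j.$$

If $k=w$, choose $s$ with $Gs^\alpha=2c$. Draw the $\hat y_t$ independently from $N(0,s^2I)$, and set $\Gamma(y)=\exp(\mathrm iy^{(1)}/s)$, where $y^{(1)}$ is the first coordinate. A lower bound on average over $\hat y$ implies the same bound for the supremum.

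In both cases $\Gamma$ is $(1/s)$-Lipschitz and takes unit values, so $\|\Gamma(y)-\Gamma(y')\|_2\le2(\|y-y'\|_2/s)^\alpha$. Since $2c\le Gs^\alpha$, the first part of (12) follows. Each phase of $\Gamma(y_t)$ contains a standard normal summand that is independent of $\mathcal G_{t-k-1}$ and the rest of that phase. This gives the second part.

*The instance.* Let $F$ be a product of $N$ Euclidean balls of radius $\varepsilon$, with the Euclidean norm on the product. Write $x^{[t]}$ for block $t \bmod N$ of $x$, and set
$$h_t(x,y)=c\Big(1-\frac{\langle x^{[t]},\Gamma(y)\rangle}{\varepsilon}\Big)+\frac m2\|x\|_2^2.$$
This function is $m$-strongly convex in $x$, and it satisfies (1) by (12).

If $k\ge1$, take $N=400k$ and $\varepsilon=c\sqrt k/\beta$. Since $c\le B(k)/2000$, the diameter of $F$ is
$$D'=\frac{40ck}{\beta}\le\frac1{50}\min\Big\{D,\frac\beta{mk}\Big\}.$$
The quadratic term is then at most $mD'^2/8\le c/10$.

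If $k=0$, take $N=1$, and take $\varepsilon$ so small that $2\varepsilon\le D$ and $2\beta\varepsilon+m\varepsilon^2/2\le c/5$.

*The offline cost.* Once every $N$ rounds, move so that $x^{[t]}=\varepsilon\Gamma(y_t)$ for each of the next $N$ rounds $t$. For $k\ge1$ this costs at most $(T/N+1)\beta D'+cT/10$. For $k=0$ it costs at most $cT/5$. In both cases, since $T\ge500w$,
$$\mathrm{cost}(OPT)\le cT/5+40ck\le0.28\,cT.$$

*The online cost.* Put $x_t=0$ for $t\le0$. For $t>k$ the action $x_{t-k}$ is $\mathcal G_{t-k-1}$-measurable. So (12) gives, for every $t$,
$$\mathbb E\langle x_t^{[t]},\Gamma(y_t)\rangle\le e^{-1/2}\varepsilon+\mathbb E\|(x_t-x_{t-k})^{[t]}\|_2.$$
The last term vanishes if $k=0$. Otherwise, any $k$ consecutive rounds use distinct blocks, and the Cauchy–Schwarz inequality yields
$$\sum_{t=1}^T\|(x_t-x_{t-k})^{[t]}\|_2\le\sum_{j=1}^T\sum_{t=j}^{j+k-1}\|(x_j-x_{j-1})^{[t]}\|_2\le\sqrt k\sum_{j=1}^T\|x_j-x_{j-1}\|_2.$$
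Since $c\sqrt k/\varepsilon=\beta$, the stage cost saved through these terms is at most the switching cost paid. Therefore
$$\mathbb E\,\mathrm{cost}(ALG)\ge(1-e^{-1/2})\,cT\ge0.39\,cT,$$
and $\mathbb ER(ALG)\ge cT/10=T\Phi/40000$. ∎
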